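# APPROXIMATION ALGORITHM WITH RATIO OF OPTIMAL ORDER FOR STOCHASTIC PRIZE-COLLECTING STEINER TREE PROBLEM WITH $f$ PRICE SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage stochastic Steiner problems have constant approximation ratios when all edge prices change by a common factor, and are as hard as Label Cover when prices depend arbitrarily on the scenario. We study the range in between. Each scenario multiplies the first-stage prices by its own factor, except on at most $f\ge1$ edges, whose prices are arbitrary. These edges may differ between scenarios. For explicitly listed scenarios, we give a randomized polynomial-time $O(f)$-approximation algorithm for the prize-collecting Steiner tree and Steiner forest problems. The order is optimal: for each fixed $f\geq3$, approximation within $f-1-\varepsilon$ is NP-hard. The algorithm extends to exponentially many scenarios given by a sampling oracle, in time polynomial in the largest price inflation. The main tool is a rounding theorem that turns a fractional network into an integral one of comparable cost, which stays cheap to reach when some edges can no longer be bought.

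*2020 Mathematics Subject Classification.* Primary: 90C27, 68W25; Secondary: 90C15.

*Key words and phrases.* Prize-collecting Steiner tree, stochastic optimization, scenario-dependent costs, approximation algorithm.

## 1. Introduction

The Steiner tree problem asks for a cheapest subgraph that connects given clients to a root. In the prize-collecting version, a client may be left unconnected in exchange for a penalty. Bienstock et al. [3] obtained a constant ratio for this version by LP rounding. Goemans and Williamson [8] obtained ratio 2 by the primal-dual method, and Archer et al. [2] went below 2. The Steiner forest version, in which pairs of vertices are to be connected, also has a constant ratio [14].

In the two-stage stochastic model, some edges are bought at known prices. A random scenario then reveals the clients, the penalties and new prices, and the network is completed. The approximability depends on how the prices may change, as Table 1 shows.

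| Second-stage prices | Problem | Guarantee | Reference |
|---|---|---|---|
| Proportional to the first stage | tree | $O(1)$ | [13] |
| Proportional to the first stage | forest | $O(1)$ | [11, 12] |
| Arbitrary, but equal in all scenarios | tree | polylogarithmic | [10] |
| Arbitrary and scenario-dependent | tree | as hard as Label Cover | [10] |
| Proportional except on $f$ edges per scenario | prize-collecting tree and forest | $\Theta(f)$ | this paper |

TABLE 1. Approximability of two-stage stochastic Steiner problems

The model used in computational work has scenario-dependent prices; see [17]. Sun, Sheng, Sun, Du and Zhang [19] studied its prize-collecting version. They stated a 3-approximation for polynomially many scenarios and asked about exponentially many. Their statement places no restriction on the prices. In that generality it cannot hold unless P = NP, as already follows from [10]. This leaves the question of how much price uncertainty a constant ratio can tolerate.

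We call an edge *shocked* in a scenario if its price does not follow the common inflation factor of that scenario. A shocked edge may become free, or so expensive that it cannot be bought. Edges bought in the first stage remain usable. With at most $f\ge1$ shocks per scenario, we prove the following.

- For explicitly listed scenarios, there is a randomized $O(f)$-approximation algorithm (Theorem 3.1). The ratio does not depend on the graph, the number of scenarios or the size of the shocks.
- For each fixed $f\ge3$, ratio $f-1-\varepsilon$ is NP-hard to achieve, even with one client (Theorem 4.1).
- Ratio $O(f)$ is also attainable from samples of an arbitrarily large scenario set, in time polynomial in the largest price inflation (Theorem 4.2).

To our knowledge, no constant ratio was known even for $f=1$. The lower bound is a simple covering reduction in the spirit of [6, 18], and the main contribution is the algorithm.

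Price increases are the main difficulty. A rounding algorithm replaces many fractional routes by one integral route and sends the clients to it along short paths. Such a path may contain an edge of LP value zero whose price is enormous in the realized scenario. Theorem 3.2 builds a network for which suitable access paths survive every small set of such edges, at all distance scales at once.

Several ingredients come from earlier work. Our potential function and merging step adapt the widths and connecting moves of Gupta and Kumar [12] and Groß et al. [9]. Placing access points so that few deleted edges cannot cut off a large region is related to the detection sets of Kleinberg, Sandler and Slivkins [16]. For the unshocked part of the problem, we use boosted sampling [13] with the cost shares of [12]. Bulk-robust design [1, 5] and connectivity preservation [15] also concern a few failing edges, but have no priced second stage.

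Section 2 defines the problem and the algorithm, and Section 3 gives the analysis. Section 4 contains the lower bound and the extension to sampled scenarios. We do not optimize constants.

## 2. Stochastic prize-collecting Steiner tree problem with price shocks

### 2.1. Introduction of the problem

We are given an undirected graph $G=(V,E)$, first-stage prices $c_e\ge0$, and scenarios $k=1,\dots,m$ as in Table 2.

| Symbol | Meaning |
|---|---|
| $p_k$ | probability of scenario $k$ |
| $D_k$ | set of vertex pairs to be connected |
| $h_k(j)\ge0$ | penalty for leaving $j\in D_k$ unconnected |
| $c^k_e\ge0$ | second-stage price of edge $e$ |
| $\sigma_k\ge0$ | inflation factor |
| $B_k$ | set of shocked edges; $c^k_e=\sigma_kc_e$ for all $e\notin B_k$ |

TABLE 2. Data of scenario $k$

Let $f=\max\{1,|B_1|,\dots,|B_m|\}$. The tree problem is the case in which every pair contains a root $r$. Every instance of the model in [19] has this form for some $f$.

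For $X\subseteq E$, let $Q_k(X)$ be the least sum of second-stage prices and penalties in scenario $k$ when $X$ is already owned. The goal is to minimize $c(X)+\sum_kp_kQ_k(X)$, and $OPT$ denotes the minimum. We write $c\cdot x=\sum_ec_ex_e$ and $x(A)=\sum_{e\in A}x_e$. The linear relaxation is

$$
\begin{aligned}
\min\quad & c\cdot x^0+\sum_{k=1}^m p_k\Big(c^k\cdot x^k+\sum_{j\in D_k}h_k(j)z^k_j\Big)\\
\text{s.t.}\quad & x^0(\delta(S))+x^k(\delta(S))+z^k_j\ge1 \qquad \forall k,\ j\in D_k,\ S\subset V\text{ separating }j,\\
& x^0,x^k,z^k\ge0 .
\end{aligned}
$$

It is solvable in polynomial time by minimum-cut separation. Its value $LP$ is at most $OPT$.

For $F,B\subseteq E$, let $d_{F,B}$ be the shortest-path distance in which edges of $F$ have length $0$, edges of $B\setminus F$ are forbidden, and every other edge $e$ has length $c_e$. Put $d_F=d_{F,\emptyset}$.

We use three published results. Here $\mathrm{opt}(D)$ is the least cost of a forest connecting a family $D$ of pairs.

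**Fact A** ([8]; see also [2]). Given a root and vertex prizes $\pi\ge0$, the Goemans–Williamson algorithm returns a tree $T$ containing the root such that
$$c(T)+2\pi(V\setminus V(T))\le2\big(c(T^*)+\pi(V\setminus V(T^*))\big)$$
for every tree $T^*$ containing the root.

**Fact B** ([8]). If $x\ge0$ gives capacity at least 1 to every cut separating a pair of $D$, then $\mathrm{opt}(D)\le2\,c\cdot x$.

**Fact C** (strict cost shares [12, Section 5]). There are constants $\alpha,\beta$, a polynomial-time $\alpha$-approximation algorithm $\mathcal A$ for Steiner forest, and shares $\chi(D,j)\ge0$ with $\sum_{j\in D}\chi(D,j)\le \mathrm{opt}(D)$, such that the following holds. For every $D'\subseteq D$, the forest $\mathcal A(D\setminus D')$ can be extended to connect $D'$ at cost at most $\beta\sum_{j\in D'}\chi(D,j)$.

In Fact C, repeated pairs are made distinct by splitting vertices.

### 2.2. The rounding algorithm

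The first stage buys two networks. A *backbone* protects against shocks, and a sampled forest handles the remaining uncertainty about the clients.

We first construct the backbone for a multigraph with unit prices and edge weights $w_e\in[0,1]$. The components of the current graph $(V,F)$ are called *clusters*. Each cluster $a$ has a number $\rho(a)$, its *reach*. When clusters merge, the new cluster takes the largest of their reaches. Fix one endpoint of each edge as its *head*, and let $R_i=56^i$.

**Algorithm 1: Backbone for unit prices**

**Step 0. (Initialization.)** Set $F=\emptyset$. All reaches are 0 and all edges are unmarked. For $i=0,1,\dots$, as long as $R_i\le w(E)$, perform *phase $i$*, which consists of Steps 1 and 2. Let $F_i$ denote $F$ at the start of phase $i$.

**Step 1. (Forming pieces.)**

- **Step 1.1.** A cluster is *heavy* if the unmarked edges with heads within $d_{F_i}$-distance $R_i$ of it have total weight at least $R_i$. Choose a maximal set of heavy clusters with pairwise distances greater than $2R_i$. From these roots, grow a breadth-first forest of depth $3R_i$ in $G/F_i$.
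- **Step 1.2.** Walk around each tree, traversing each of its edges twice. List the unmarked edges of $G$ whose heads lie in the tree, in the order in which the heads are first visited. Split the list into consecutive blocks of weight between $R_i$ and $3R_i$. These blocks are the *pieces* of phase $i$.
- **Step 1.3.** The *anchor* of a piece is the head of its first edge. Its *frame* is the subtree traversed between the first visits to its first and last heads. Mark the edges of every piece, and raise the reach of the cluster containing its anchor to $R_i$.

**Step 2. (Merging.)** For each cluster $a$, run the algorithm of Fact A on $G/F$ with root $a$. A cluster $b\ne a$ with $\rho(b)\le\rho(a)$ has prize $\pi(b)=450\rho(b)$, and all other prizes are 0. If a returned tree $T$ has fewer than $2\pi(V(T))$ edges, add it to $F$ and restart Step 2. The phase ends when no root gives such a tree.

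The split in Step 1.2 exists. Each tree contains the ball of radius $R_i$ around its root, so its list has weight at least $R_i$. Close a block as soon as its weight reaches $R_i$, and add any remainder to the last block. Each block then has weight at most $2R_i+1\le3R_i$.

For general prices $c$ and weights $w\ge0$, we subdivide the edges.

**Algorithm 2: Backbone**

**Step 1.** Let $\Lambda=c\cdot w$ and $E_0=\{e: w_e\ge1\text{ or }c_e\le\Lambda/|E|\}$. If $\Lambda=0$, return $E_0$.

**Step 2.** Contract $E_0$. Delete loops and edges with $c_e>\Lambda$. Let $\eta=\Lambda/(30|E|)$, and replace each remaining edge $e$ by a path of $n_e=\lceil c_e/\eta\rceil$ unit edges, each of weight $w_e$.

**Step 3.** Run Algorithm 1 on this graph, obtaining $F'$. Return $E_0$ together with every edge that has at least half of its unit edges in $F'$.

The subdivided graph has polynomial size, since $30<n_e\le30|E|$. Every purchase in Algorithm 1 reduces the number of clusters, so both algorithms run in polynomial time.

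**Algorithm 3: Two-stage algorithm**

**Step 0.** Solve the relaxation. Put $\gamma=2000f$ and $w=\gamma x^0$. Put $y^k_e=\gamma x^k_e$ for $e\notin B_k$, and $y^k_e=0$ for $e\in B_k$.

**Step 1.** Compute the backbone $F$ of $w$ by Algorithm 2.

**Step 2.** Let $A_k$ be the set of vertex pairs with a flow of value at least 1 between them in $G-B_k$ under capacities $w+y^k$. Put each $k$ into a set $\mathcal K$ independently with probability $\min\{1,p_k\sigma_k\}$. Let $A(\mathcal K)$ be the disjoint union of the sets $A_k$ with $k\in\mathcal K$. Compute $M=\mathcal A(A(\mathcal K))$ in $G$ with prices $c$.

**Step 3.** Buy $F\cup M$ in the first stage. Complete it in each scenario by the 3-approximation algorithm for prize-collecting Steiner forest [14].

## 3. The analysis of the algorithm

**Theorem 3.1.** *For explicitly listed scenarios with at most $f\ge1$ shocked edges each, Algorithm 3 runs in polynomial time and returns a solution of expected cost $O(f)\cdot LP$.*

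The main step is the following property of the backbone. Throughout, $C=10^5$.

**Theorem 3.2.** *For any $w\geq0$, Algorithm 2 returns a set $F\supseteq\{e:w_e\ge1\}$ with $c(F)\le C\,(c\cdot w)$ and the following property. Let $B\subseteq E$, let $y\ge0$, and let $W_1,W_2$ be disjoint nonempty vertex sets. If $G-B$ with capacities $w+y$ has a $W_1$–$W_2$ flow of value*
$$\kappa\ge120\,(|W_1|+|W_2|+|B|),$$
*then*
$$d_{F,B}(W_1,W_2)\le C\,\frac{c\cdot y}{\kappa}.$$

The set $F$ is computed without knowledge of $B$, $y$, $W_1$ or $W_2$.

Here is the plan for Theorem 3.1. Let $H_k$ be a cheapest edge set, under prices $c$, such that $M\cup H_k$ connects all pairs of $A_k$. It may contain shocked edges. Let $L_k=c^k\cdot x^k+\sum_jh_k(j)z^k_j$. We will prove

$$\mathbb E\Big[c(M)+\sum_kp_k\sigma_kc(H_k)\Big]\le2(\alpha+\beta)\gamma\, LP, \tag{1}$$

$$Q_k(F\cup M)\le\sigma_kc(H_k)+C\gamma L_k\qquad\text{for every }k. \tag{2}$$

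Inequality (1) follows from boosted sampling. For (2), we show that the shocks leave only $O(f)$ connections missing, and that Theorem 3.2 supplies them cheaply.

### 3.1. The backbone

Lemmas 3.3–3.6 concern Algorithm 1, so all prices are 1. We regard the phases with $R_i>w(E)$ as being performed too; they change nothing. At the start of phase $i$, every reach is at most $R_i/56$. From phase $j$ onward, a cluster containing an anchor of phase $j$ has reach at least $R_j$.

**Lemma 3.3.** *The following hold for every phase $i$.*

*(a) Each edge belongs to at most two frames of phase $i$.*

*(b) If the frame of a piece of phase $i$ avoids $B$, then every head of the piece is within $d_{F_i,B}$-distance $6R_i$ of its anchor.*

*(c) For every vertex $v$, the edges that are unmarked after phase $i$ and have heads within $d_{F_i}$-distance $R_i$ of $v$ have total weight less than $R_i$.*

*Proof.* The trees are disjoint, and different pieces of one tree use different steps of the walk. This gives (a). A frame is a subtree of a tree of depth at most $3R_i$ in $G/F_i$, which gives (b).

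Part (c) is immediate if the cluster of $v$ was not heavy. Otherwise it lies within $2R_i$ of a chosen root. Its ball of radius $R_i$ then lies in the forest, so all the edges in question were marked. □

**Lemma 3.4.** *The output satisfies $|F|\le900\,w(E)$. Moreover, at the start of any phase $i$, a walk that visits distinct clusters $a_1,\dots,a_q$ has at least*
$$450\Big(\sum_{j}\rho(a_j)-\max_j\rho(a_j)\Big) \tag{3}$$
*edges outside $F_i$.*

*Proof.* Consider the sum of all reaches. Each piece increases it by at most the weight of the piece. The pieces are disjoint, so the total increase is at most $w(E)$.

In a purchased tree $T$, some cluster of maximum reach has prize 0. The purchase therefore decreases the sum by at least $\pi(V(T))/450$, while adding fewer than $2\pi(V(T))$ edges. Hence $|F|\le900\,w(E)$.

For $i=0$, all reaches are 0 and the second statement is trivial. Suppose a walk violates it for some $i>0$. Take a cluster $a_j$ of maximum reach as the root, and let $T^*$ be a spanning tree of the walk in $G/F_i$. Then $c(T^*)<\pi(V(T^*))$. By Fact A, the tree $T$ computed for this root satisfies
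$$c(T)-2\pi(V(T))\le2\big(c(T^*)-\pi(V(T^*))\big)<0.$$
So the preceding phase would not have ended. □

The next lemma says that little flow can leave a region from which no anchor is accessible. The weight marked in earlier phases has already been spent, and (3) shows that it does not help a path to travel far.

**Lemma 3.5.** *Fix $i$, $B\subseteq E$, $S\subseteq V$ and $y\ge0$, and write $d=d_{F_i,B}$. Suppose that no anchor of phase $i$ is within $d$-distance $7R_i$ of $S$. Consider a flow on simple paths of $G-B$ that obeys the capacities $w+y$. If each path starts in $S$ and ends at $d$-distance at least $R_i$ from its start, then the flow has value at most*
$$4|S|+28|B|+4y(E)/R_i.$$

*Proof.* Truncate each path at its first vertex at distance $R_i$ from its start. Call a piece *intact* if its frame avoids $B$. Call an edge *covered* if it belongs to an intact piece of a phase before $i$. The *owner* of a covered edge is the cluster of $F_i$ containing the anchor of that piece. All reaches below are taken at the start of phase $i$.

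We claim that every truncated path has at least $R_i/4$ uncovered edges. Let $\ell$ be their number on a given path. By Lemma 3.3(b), both endpoints of a covered path edge with owner $a$ are within $d$-distance $6\rho(a)+1\le7\rho(a)$ of $a$.

Take the first covered edge of the path, with owner $a$, and the last covered edge with the same owner. Replace the subpath from the former to the latter, inclusive, by a detour through $a$ of length at most $14\rho(a)$. Repeat on the rest of the path. The owners used are distinct; let $\Sigma$ be the sum of their reaches.

The resulting walk avoids $B\setminus F_i$ and has at most $\ell+14\Sigma$ edges outside $F_i$. Its endpoints are at distance $R_i$, so
$$R_i\le\ell+14\Sigma.$$
By (3), with 450 weakened to 28,
$$28\,(\Sigma-R_i/56)\le\ell+14\Sigma,$$
that is, $14\Sigma\le\ell+R_i/2$. Together these give $\ell\ge R_i/4$, as claimed.

Let $U$ be the set of uncovered edges on the truncated paths. Their heads are within $d$-distance $R_i$ of $S$. No edge of $U$ belongs to an intact piece of phase $i$, since the anchor would be within $7R_i$ of $S$. Each edge of $U$ is therefore of one of two kinds.

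- It belongs to a piece of a phase $j\le i$ that is not intact. By Lemma 3.3(a), these pieces have total weight at most $\sum_{j\le i}2|B|\cdot3R_j\le7|B|R_i$.
- It is unmarked after phase $i$. Since $d_{F_i}\le d$, Lemma 3.3(c) bounds the weight of these edges by $|S|R_i$.

If the flow has value $\varphi$, then
$$\varphi R_i/4\le w(U)+y(U)\le(|S|+7|B|)R_i+y(E).\qquad\square$$

**Lemma 3.6.** *Let $W=W_1\cup W_2$, where $W_1,W_2$ are disjoint and nonempty. If $G-B$ with capacities $w+y$ has a $W_1$–$W_2$ flow of value $\kappa\ge60(|W|+|B|)$, then*
$$d_{F,B}(W_1,W_2)\le14\max\{1,\ 560\,y(E)/\kappa\}.$$

*Proof.* Let $i_0\ge0$ be the least index with $R_{i_0}\ge10y(E)/\kappa$, and put $R=R_{i_0}$. Then $R\le\max\{1,560y(E)/\kappa\}$. Suppose for a contradiction that $d_{F,B}(W_1,W_2)>14R$.

We assign an index $\tau(s)$ to every $s\in W$.

- If no anchor of phase $i_0$ is within $d_{F_{i_0},B}$-distance $7R$ of $s$, put $\tau(s)=i_0$.
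- Otherwise fix such an anchor $a(s)$. Let $\tau(s)$ be the least $i>i_0$ such that no anchor of phase $i$ is within $d_{F_i}$-distance $7R_i$ of $s$. It exists because late phases have no anchors.

We claim that for $i_0<i\le\tau(s)$, the cluster of $a(s)$ has reach $R_{i-1}$ at the start of phase $i$. This is clear for $i=i_0+1$. Suppose it holds for some $i<\tau(s)$. There is an anchor $a'$ of phase $i$ with
$$d_{F_i}(a(s),a')\le7R+7R_i<450R_{i-1}.$$
At the start of phase $i+1$, the clusters of $a(s)$ and $a'$ both have reach at least $R_{i-1}$, and their distance has not increased. By (3), they are the same cluster. Its reach is $R_i$, which proves the claim.

Decompose the flow into simple $W_1$–$W_2$ paths. Orient each path so that its start $s$ and end $s'$ satisfy $\tau(s)\le\tau(s')$. Let $S_i=\{s\in W:\tau(s)=i\}$.

A path starting in $S_{i_0}$ has $d_{F_{i_0},B}(s,s')\ge d_{F,B}(s,s')>R$. By Lemma 3.5, these paths carry at most $4|S_{i_0}|+28|B|+4y(E)/R$ units of flow.

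Now consider a path starting in $S_i$ with $i>i_0$. The anchors $a(s)$ and $a(s')$ lie in different clusters of $F_i$, since otherwise $d_{F,B}(s,s')\le14R$. By the claim and (3),
$$d_{F_i}(s,s')\ge450R_{i-1}-14R\ge R_i.$$
Apply Lemma 3.5 with the empty set in place of $B$. The paths starting in $S_i$ carry at most $4|S_i|+4y(E)/R_i$ units of flow.

Thus $B$ is charged at only one scale. Summing over $i\ge i_0$ gives
$$\kappa\le4|W|+28|B|+\frac{56}{55}\cdot\frac{4y(E)}{R}\le\frac{28}{60}\kappa+0.41\kappa<\kappa,$$
a contradiction. □

**Proof of Theorem 3.2.** We have $c(E_0)\le2\Lambda$. Every subdivided edge satisfies $c_e\le\eta n_e\le2c_e$, so the subdivided graph has total weight at most $2\Lambda/\eta$. By Lemma 3.4,
$$c(F)\le2\Lambda+2\eta|F'|\le3602\Lambda.$$
For $\Lambda=0$, the cost bound is immediate.

The flow paths avoid $B$ and have average price at most $(\Lambda+c\cdot y)/\kappa$. This proves the distance bound when $c\cdot y\ge\Lambda$. So assume $c\cdot y<\Lambda$. The edges with $c_e>\Lambda$ then have total capacity less than 2, and a flow of value $\kappa/2$ avoids them. We may also assume that contracting $E_0$ keeps $W_1$ and $W_2$ disjoint, since otherwise their distance is 0.

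From every subdivided edge of $B\setminus F$, choose one unit edge outside $F'$. Call this set $B'$. Give each unit edge of $e$ the additional capacity $y_e$; these capacities sum to at most $2(c\cdot y)/\eta$. By Lemma 3.6, there is a simple $W_1$–$W_2$ path avoiding $B'$ whose number $L$ of edges outside $F'$ satisfies
$$L\le14\max\Big\{1,\ \frac{2240\,(c\cdot y)}{\eta\kappa}\Big\}.$$

This path traverses whole original edges, none of them in $B\setminus F$. Each of its original edges $e\notin F$ contributes more than $n_e/2$ to $L$, and $n_e/2\ge\max\{15,\,c_e/(2\eta)\}$. If $L\le14$, there is no such edge and the distance is 0. Otherwise the distance is at most $2\eta L\le62720\,(c\cdot y)/\kappa$. □

### 3.2. The two-stage cost

**Lemma 3.7.** *Inequality (1) holds.*

*Proof.* The vector $w+\sum_{k\in\mathcal K}y^k$ gives capacity at least 1 to every cut separating a pair of $A(\mathcal K)$. By Fact B,
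$$\mathbb E[\mathrm{opt}(A(\mathcal K))]\le2\Big(c\cdot w+\sum_kp_k\sigma_k\,c\cdot y^k\Big)\le2\gamma\,LP.$$
Hence $\mathbb E[c(M)]\le2\alpha\gamma\,LP$.

Let $b_k$ be the least cost of extending $\mathcal A(A(\mathcal K\setminus\{k\}))$ to connect $A_k$. It is independent of the event $k\in\mathcal K$. We have $c(H_k)=0$ on this event, and $c(H_k)=b_k$ otherwise. If $p_k\sigma_k\ge1$, the event always occurs. If $p_k\sigma_k<1$, it has probability $p_k\sigma_k$. In both cases,
$$p_k\sigma_k\,\mathbb E[c(H_k)]\le\mathbb E[\mathbf 1_{k\in\mathcal K}\,b_k].$$
By Fact C,
$$\sum_{k\in\mathcal K}b_k\le\beta\sum_{k\in\mathcal K}\sum_{j\in A_k}\chi(A(\mathcal K),j)\le\beta\,\mathrm{opt}(A(\mathcal K)).$$
Taking expectations completes the proof. □

**Lemma 3.8.** *Inequality (2) holds.*

*Proof.* Fix $k$. We construct a second-stage solution in three steps.

*Penalties and shocked edges.* As in [3], pay the penalty of every pair with $z^k_j\ge1/2$. This costs at most $2\sum_jh_k(j)z^k_j$. Let $D'$ be the set of remaining pairs, and let
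$$Z=\{e\in B_k:\ \gamma x^0_e\ge1\text{ or }\gamma x^k_e\ge1\}.$$
Buy $Z\setminus F$. Since $F$ contains all edges with $\gamma x^0_e\ge1$, this costs at most $\gamma\sum_{e\in B_k}c^k_ex^k_e$.

Each edge of $B_k\setminus Z$ has $\gamma(x^0_e+x^k_e)<2$. Put $\kappa=840f$. If $S$ separates a pair of $D'$ and $\delta(S)\cap Z=\emptyset$, then
$$(w+y^k)(\delta(S)\setminus B_k)\ge\gamma/2-2f\ge\kappa. \tag{4}$$

*Reduction to few pairs.* Buy $H_k\setminus B_k$, at cost at most $\sigma_kc(H_k)$. Let $\Gamma$ be the graph of all edges now owned. Let $Y$ be the set of endpoints of edges in $B_k$, so $|Y|\le2f$. We claim that for every $\{s,t\}\in D'$, the graph $\Gamma$ connects $s$ to $Y\cup\{t\}$.

Assume $s\notin Y$, and suppose that $\{s,v\}\notin A_k$ for all $v\in Y\cup\{t\}$. For each such $v$, some set contains $s$, excludes $v$, and has cut capacity less than 1 in $G-B_k$. The intersection $S$ of these sets has cut capacity less than $2f+1$. It separates $s$ from $t$, and no edge of $Z$ crosses it because $S\cap Y=\emptyset$. This contradicts (4).

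So $M\cup H_k$ contains a path from $s$ to $Y\cup\{t\}$. Up to its first vertex in that set, the path uses no shocked edge. This proves the claim.

Thus every pair of $D'$ that is still unconnected joins two components of $\Gamma$ that meet $Y$. There are at most $2f$ such components. Regard the unconnected pairs as edges between them, and select a spanning forest. It suffices to connect the selected pairs, of which there are fewer than $2f$. Let $W$ consist of their endpoints together with $Y$. Then $|W|\le6f$.

*Repair.* Put $\Delta=C\,(c\cdot y^k)/\kappa$. Form a graph $J$ on $W$ from the edges of $Z$ and all pairs $\{u,v\}$ with $d_{F,B_k}(u,v)\le\Delta$.

Suppose that $J$ does not connect some selected pair. Let $W_1$ be the component of $J$ containing one of its endpoints, and let $W_2=W\setminus W_1$. Every cut separating $W_1$ from $W_2$ separates this pair and contains no edge of $Z$. By (4), $G-B_k$ has a $W_1$–$W_2$ flow of value
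$$\kappa=840f\ge120(|W|+|B_k|).$$
Theorem 3.2 gives $d_{F,B_k}(W_1,W_2)\le\Delta$, contrary to the choice of $W_1$.

Hence $J$ connects all selected pairs. Take a spanning forest of $J$, and realize each of its edges outside $Z$ by a shortest path for $d_{F,B_k}$. The edges that must be bought are unshocked, so they cost at most
$$6f\sigma_k\Delta\le C\sigma_k\,(c\cdot y^k)=C\gamma\sum_{e\notin B_k}c^k_ex^k_e.$$
Adding the costs of the three steps gives (2). □

**Proof of Theorem 3.1.** Every step runs in polynomial time. The solution costs at most
$$c(F)+c(M)+3\sum_kp_kQ_k(F\cup M).$$
Theorem 3.2 gives $c(F)\le C\gamma\,(c\cdot x^0)$. By (1) and (2), the expected cost is at most $\big(3C+6(\alpha+\beta)\big)\gamma\,LP=O(f)\cdot LP$. □

## 4. Lower bound and exponentially many scenarios

**Theorem 4.1.** *For every fixed $f\ge3$ and $\varepsilon>0$, the problem with at most $f$ shocks per scenario is NP-hard to approximate within $f-1-\varepsilon$. This holds for the tree problem with explicitly listed scenarios and a single client.*

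*Proof.* Minimum vertex cover in $f$-uniform hypergraphs is NP-hard to approximate within $f-1-\varepsilon$ [7]. Take such a hypergraph with $n$ vertices and $m$ hyperedges. Add a root $r$ and a client $t$. For each hypergraph vertex $v$, create an edge $rv$ of price 1 and an edge $tv$ of price $n$.

Each hyperedge $X$ gives a scenario with probability $1/m$, inflation factor $mn$ and penalty $mn$. Its shocked edges are the $f$ edges $tv$ with $v\in X$, and their price is 0.

A vertex cover $U$ gives a solution of cost $|U|$: buy the edges $rv$ with $v\in U$ in advance. Conversely, a solution of cost less than $n$ pays no penalty, buys no edge $tv$ in advance, and buys no unshocked edge in the second stage. For every hyperedge $X$, it must therefore buy some edge $rv$ with $v\in X$ in advance. These vertices form a cover whose size is at most the cost. For a solution of cost at least $n$, take the cover consisting of all vertices. The reduction thus preserves approximation ratios. □

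In particular, five shocks per scenario already rule out ratio 3 unless P = NP.

We now turn to the question in [19] about exponentially many scenarios. The proof uses the sample-average argument of Charikar, Chekuri and Pál [4].

**Theorem 4.2.** *Suppose that scenarios can be sampled independently, and that $c^k_e\le\lambda c_e$ always holds for a known $\lambda\ge1$. Let $N=\lceil2\lambda^2(|E|+4)\rceil$. Suppose that a scenario has more than $f\geq1$ shocks with probability at most $1/(20N)$. Then, using $N$ samples and time polynomial in the size of the sampled instance, one can find a first stage that gives an $O(f)$-approximation with probability at least $2/3$.*

*Proof.* Let $\Phi(X)$ be the true objective value of a first stage $X$, and let $\widehat\Phi(X)$ be its value for the uniform distribution on the samples. Let $X^*$ minimize $\Phi$. Run Algorithm 3 on the samples, and let $\widehat X$ be its first stage.

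For every $X$ and every scenario, $0\le Q_k(\emptyset)-Q_k(X)\le\lambda c(X)$. By Hoeffding's inequality and a union bound,
$$\big|(\Phi(X)-\Phi(\emptyset))-(\widehat\Phi(X)-\widehat\Phi(\emptyset))\big|\le c(X)/2\qquad\text{for all }X\subseteq E,$$
except with probability $2^{|E|+1}e^{-N/(2\lambda^2)}<0.04$. Apply this to $\widehat X$ and $X^*$. Since $c(X)\le\Phi(X)$ and $\widehat\Phi(X^*)\ge0$, we obtain
$$\Phi(\widehat X)\le2\widehat\Phi(\widehat X)+3\,OPT.$$

Let $\mathcal E$ be the event that every sample has at most $f$ shocks. It fails with probability at most $0.05$. By Theorem 3.1,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\widehat\Phi(\widehat X)]\le O(f)\,\mathbb E[\widehat\Phi(X^*)]=O(f)\,OPT.$$
By Markov's inequality, $\mathbf 1_{\mathcal E}\widehat\Phi(\widehat X)$ exceeds five times this bound with probability at most $0.2$. The three failure probabilities sum to less than $1/3$. Completing $\widehat X$ in the realized scenario by [14] loses a further factor of at most 3. □

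For example, suppose that the edges are shocked independently, with $\mu$ shocks in expectation, and that inflation is bounded by $\lambda$. All $2^{|E|}$ shock patterns may occur. A Chernoff bound shows that Theorem 4.2 applies with $f=O(\mu+\log N)$.

## 5. Conclusion

When each scenario departs from proportional prices on at most $f$ edges, the approximability of the two-stage prize-collecting Steiner tree and forest problems is of order $f$. A bounded number of price changes of any size is therefore compatible with a constant ratio.

We leave three questions open. Our constant is large, and the best coefficient of $f$ is unknown. Our hardness proof uses price decreases, so a better dependence on $f$ may be possible when shocks only raise prices. Finally, our results do not determine the best ratio for unrestricted prices as a function of $|V|$.
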